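# Exact Minimax Regret with Many Actions and the Memory Needed to Attain It

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker chooses repeatedly among $K$ actions with unknown payoff distributions on $[0,1]$. Her discount factor $\delta$ defines the horizon $T=1/(1-\delta)$. We determine minimax regret exactly for every $K$ up to an explicit cutoff, which covers $T\le K/3$ and is asymptotically $T\approx0.465K$. It is attained by a rule without parameters. The same rule attains minimax regret for every finite horizon $N\le(K+1)/2$, even against arbitrary payoff sequences fixed in advance.

We then consider rules that may start with a lottery, have no clock and remember $n$ rounds. Within the range $T\le K/3$, one round suffices if and only if $1+\delta+\dots+\delta^{K-1}\le\sqrt K$. For fixed $n\ge2$ and large $K$, the horizons in this range for which $n$ rounds suffice extend to order $K(\ln\ln K/\ln K)^{1/(n-1)}$ and no further. If $T/K$ is fixed and at most $1/20$, the required memory is of order $\ln\ln K$.

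JEL classification: C44, D81, D83.

## 1 Introduction

Minimax regret selects a learning rule without reference to a prior, but little is known about which rule it selects. For $K$ actions and $N\ge K$ rounds, minimax regret is of order $\sqrt{KN}$ (Auer et al., 2002, Audibert and Bubeck, 2009). Many different rules achieve this order. Finer results mostly concern two actions (Fabius and van Zwet, 1970, Berry and Fristedt, 1985, Kobzar and Kohn, 2022).

The closest work is Schlag (2003). He proves that minimax regret can be attained for any number of actions and then solves the case of two actions and an impatient decision maker. Let $Q_0$ be the prior under which one randomly chosen action always pays 1 and the rest always pay 0. For two actions he shows that $Q_0$ is a worst case prior if and only if $\delta\le(\sqrt5-1)/2$. Two rounds of memory suffice throughout this range, and one round suffices when $\delta\le\sqrt2-1$. These discount factors correspond to horizons of less than three rounds. It is therefore unclear whether exact solutions and short memories are merely a consequence of impatience.

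We show that what matters is the horizon relative to the number of actions. Consider the following *majority rule*: put the actions in random order, and move on to the next one as soon as failures outnumber successes in the current visit. This rule attains minimax regret, with $Q_0$ as worst case prior, for all $\delta\le\gamma_K$. Here $\gamma_2$ is Schlag's cutoff, $\gamma_{10}\approx0.844$ and $\gamma_{100}\approx0.979$. The corresponding horizon grows like $0.465K$. This is the right order, since $Q_0$ is no longer a worst case prior when $T/K$ converges to a limit above $0.64$. We do not locate the transition between these constants. We know of no earlier exact solution for three or more actions.

The proof rests on a comparison lemma. An inferior action that sometimes succeeds delays the search for the best one. If its successes pay for this delay at a certain rate, nature does best by making all inferior actions worthless. A problem with $K$ unknown means then reduces to a problem with one. A related count gives the exact minimax regret in the nonstochastic bandit problem of Auer et al. (2002) for all $N\le(K+1)/2$. Over these horizons neither stationarity nor knowledge of the horizon has any value.

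Our remaining results concern memory. One round suffices up to a horizon of about $\sqrt K$. A second round extends this to order $K\ln\ln K/\ln K$. Each further round gains a power of $\ln K/\ln\ln K$, and no fixed memory reaches horizons proportional to $K$. So the sufficiency of two rounds is special to few actions.

The reason is a conflict between two tasks. A rule with $n$ round memory reacts to a failure after $n-1$ successes just as it does after a thousand. To hold on to an almost perfect action, it must tolerate a long run of failures at that point. It then extends the same tolerance to a poor action that was lucky $n-1$ times.

Several ingredients are borrowed. Replacing a payoff by a coin toss is the linearization in Schlag (2003). Choosing an action with the largest excess of successes over failures is the myopic rule of Feldman (1962) and Rodman (1978), who study it under particular priors. Bounded counters go back to Tsetlin (1961). Storing information in one's own recent choices is an idea from the literature on the finite memory problem of Robbins (1956), see Smith and Pyke (1965) and Geiger et al. (2021). Our lower bound uses a change of measure in the manner of Lai and Robbins (1985).

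Sections 2 and 3 set up the model. Section 4 determines minimax regret and Section 5 deals with memory.

## 2 Decision Problems and Rules

There are $K\ge2$ actions. A *decision problem* $D$ assigns to each action $i$ a distribution on $[0,1]$ with mean $p_i$. In each round $t=0,1,\dots$ the decision maker chooses an action $a_t$ and observes only her own payoff, an independent draw from its distribution. In the problem $D_i(p)$, action $i$ pays 1 with probability $p$ and 0 otherwise, and all other actions pay 0.

A *behavioral rule* maps histories to distributions over actions. A *rule* is a lottery over behavioral rules, carried out once before play starts.

A behavioral rule has *$n$ round memory* if, on histories of length at least $n$, it is a fixed function of the last $n$ actions and payoffs. On shorter histories it is unrestricted. Thus it has no clock, a restriction that is known to matter (Cover, 1968). It has *$n$ round action memory* if in addition it uses no payoff other than the latest. A rule has one of these properties if all behavioral rules in its lottery do.

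The rules we construct count a payoff $x$ as a *success* with probability $x$ and as a *failure* otherwise. The coin is tossed once for each payoff. The performance of these rules therefore depends only on the means.

A *tour rule* draws an ordering of the actions uniformly at random and visits the actions cyclically in this order. A visit lasts $\tau\in\{1,2,\dots,\infty\}$ rounds. All visits follow the same procedure, start afresh and react only to the successes and failures of the visited action. Other actions may be chosen during a visit, but their payoffs are ignored. For a visited action with mean $p$, and with time counted from the start of the visit, let
$$\varphi(p)=E\delta^\tau,\qquad r(p)=(1-\delta)\,p\,E\sum_{t<\tau}\delta^t\,1\{\text{the visited action is chosen in round }t\}.$$
Then $\varphi\le\delta$ and $r\le1-\varphi$.

The *majority rule* is the tour rule that chooses the visited action until its failures in this visit outnumber its successes.

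## 3 Selection

The payoff of a rule in $D$ is $(1-\delta)E\sum_t\delta^tp_{a_t}$. Its *regret* is $\max_ip_i$ minus this payoff. A rule *attains minimax regret* if it minimizes the supremum of regret over all $D$ among all rules, whatever their memory. A *worst case prior* maximizes the smallest achievable expected regret. The prior $Q_0$ is uniform on $D_1(1),\dots,D_K(1)$.

Throughout we write
$$S(u)=\sum_{j=0}^{u-1}\delta^j,\qquad A=\frac{S(K)}K,\qquad\beta=\delta^{K-1},\qquad\kappa=\delta(1+\delta).$$
Call a rule *tight* if its regret never exceeds $1-A$. Equivalently, its payoff is at least $A-\varepsilon$ whenever the best mean is $1-\varepsilon$. The *blank play* of a rule is its play when all payoffs are 0. Let $t_i$ be the first round of the blank play in which $i$ is chosen.

**Lemma 1** *Every rule has expected regret at least $1-A$ under $Q_0$. Hence a tight rule attains minimax regret, and if one exists then $Q_0$ is a worst case prior. Almost every behavioral rule in the lottery of a tight rule has the following properties with probability one.*

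*(a) $t_1,\dots,t_K$ is a permutation of $0,\dots,K-1$.*

*(b) In $D_i(1)$ it never leaves $i$ after choosing it.*

**Proof.** Play in $D_i(1)$ agrees with the blank play until $i$ is chosen. So the payoff is at most $E\delta^{t_i}$, with equality only if (b) holds. The finite $t_i$ are distinct, so $\sum_i\delta^{t_i}\le KA$, with equality only if (a) holds. ■

The same argument shows that a deterministic rule has maximal regret at least $1-\beta$, so tight rules must randomize.

## 4 General Results

The rate at which successes have to pay for delay is
$$\theta=\frac{\sum_{j=1}^{K-1}j\,\delta^j}{\sum_{j=1}^{K-1}(K-j)\,\delta^j}=\frac{A-\beta}{1-A}.$$
Since $\sum_{j=1}^{K-1}\delta^jS(K-j)=\sum_{j=1}^{K-1}j\delta^j$, the numbers
$$c_j=(K-j)\,\delta^j\Big(\theta-\frac{S(K-j)}{K-j}\Big),\qquad j=1,\dots,K-1,$$
sum to zero. So $\theta$ is an average of the ratios $S(u)/u$ for $1\le u\le K-1$, and these decrease in $u$. This gives
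$$\max\{A,\delta^{K-2}\}\le\theta\le1.\tag{1}$$
Also $\theta=\mu/(K-\mu)$, where $\mu\le T$ is the mean of $j\in\{1,\dots,K-1\}$ under weights proportional to $\delta^j$. Thus $\theta$ is nondecreasing in $\delta$, and $\theta\le T/(K-T)$ when $T<K$.

**Lemma 2** *Suppose that a tour rule satisfies*
$$r(p)\ge\theta\,(\delta-\varphi(p))\quad\text{for all }p\in[0,1].\tag{2}$$
*Then its payoff in any decision problem with best mean $w$ is at least*
$$G(w)=\frac{A\,r(w)}{1-\beta\varphi(w)}.$$

**Proof.** Fix a best action and write $r,\varphi,G$ for the values at $w$. Generate the tour in two steps. First order the other $K-1$ actions uniformly at random, and let $r_j,\varphi_j$ belong to the $j$th of them. Then insert the best action after $J$ of them, with $J$ uniform on $\{0,\dots,K-1\}$. Put
$$P_j=\varphi_1\cdots\varphi_j,\qquad B_j=\sum_{i\le j}P_{i-1}r_i,\qquad d_j=\delta^{-j}E\big[P_{j-1}(\delta-\varphi_j)\big].$$
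The variables $\varphi_j/\delta$ are exchangeable and lie in $[0,1]$, so $d_1\ge d_2\ge\dots\ge0$. By telescoping and by (2),
$$EP_j=\delta^j\Big(1-\sum_{i\le j}d_i\Big),\qquad EB_j\ge\theta\sum_{i\le j}\delta^id_i.\tag{3}$$
Averaging over $j$ yields $E[B_J+P_J]\ge A+\frac1K\sum_ic_id_i$. The $c_i$ sum to zero and are first nonnegative and then nonpositive. As the $d_i$ are nonincreasing, $\sum_ic_id_i\ge0$. Hence
$$E[B_J+P_J]\ge A.\tag{4}$$
Since $G\le A\le\theta$, (3) also gives
$$E[B_{K-1}+P_{K-1}G]\ge\beta G+\sum_id_i(\theta\delta^i-\beta G)\ge\beta G.\tag{5}$$

Count only the payoffs of visited actions. The first pass through all actions then earns
$$X=E[B_J+P_Jr+\varphi(B_{K-1}-B_J)].$$
The product $\Phi=\varphi P_{K-1}<1$ does not depend on the ordering, so the rule earns at least $X/(1-\Phi)$. Using $r\le1-\varphi$, (4) and (5),
$$X+\Phi G=E[(1-\varphi)B_J+rP_J]+\varphi E[B_{K-1}+P_{K-1}G]\ge rA+\varphi\beta G=G.$$
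Therefore $X/(1-\Phi)\ge G$. ■

Let $\gamma_K$ be the unique $\delta\in(0,1)$ at which $\kappa\theta=1$.

**Proposition 3** *If $\delta\le\gamma_K$, then the majority rule attains minimax regret, $Q_0$ is a worst case prior, and the value of minimax regret is*
$$1-\frac{1-\delta^K}{K(1-\delta)}.$$

The condition holds when $T\le K/3$, because then $\theta\le1/2$. If $K\to\infty$ and $K/T\to\lambda$, then $A\to(1-e^{-\lambda})/\lambda$ and $\beta\to e^{-\lambda}$. The equation $\kappa\theta=1$ becomes $3(1-e^{-\lambda})=\lambda(1+2e^{-\lambda})$, whose only positive root is $\lambda\approx2.149$. This gives the asymptotic cutoff $T\approx0.465K$.

**Proof.** We show that the rule is tight. After an initial success, the rest of a visit consists of two independent copies of a visit. So
$$\varphi=\delta(1-p)+\delta p\varphi^2,\qquad r=p(1-\varphi).\tag{6}$$
It follows that $\delta-\varphi=\delta(1+\varphi)r\le\kappa r$. Thus $\kappa\theta\le1$ implies (2).

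By Lemma 2 it remains to show $G(w)\ge A-\varepsilon$ for $w=1-\varepsilon$. This is clear for $\varepsilon\in\{0,1\}$. Otherwise write $\varphi=\varphi(w)$ and note that
$$A-G(w)=A\varepsilon+A\,\frac{w\varphi(1-\beta)}{1-\beta\varphi}.$$
From (6) we get $\delta w(1-\varphi^2)=\delta-\varphi$ and $\delta\varepsilon(1-\varphi^2)=\varphi(1-\delta\varphi)$. Hence
$$\frac{w\varphi}\varepsilon=\frac{\delta-\varphi}{1-\delta\varphi}\le\delta-(1-\delta^2)\varphi.$$
The assumption $\kappa(A-\beta)\le1-A$ can be written as $(1-A)/A\ge\kappa(1-\beta)/(1+\kappa\beta)$. It therefore suffices to prove
$$\big(\delta-(1-\delta^2)\varphi\big)(1+\kappa\beta)\le\kappa(1-\beta\varphi)\quad\text{for }0\le\varphi\le\delta.$$
Both sides are affine in $\varphi$. At the two endpoints the inequality reads
$$\kappa\beta\le\delta\qquad\text{and}\qquad\kappa\beta(1+\delta^2)\le1+\delta-\delta^2.$$
The first follows from $\kappa\theta\le1$ and (1). It implies the second if $\delta^2+\delta^3\le1$.

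Suppose instead that $\delta^2+\delta^3\ge1$. The inequality of arithmetic and geometric means gives $\sqrt\beta\le A\le\theta\le1/\kappa$, so $\kappa\beta\le1/\kappa$. The second inequality now follows from
$$\kappa(1+\delta-\delta^2)-(1+\delta^2)=(1-\delta)(\delta^2+\delta^3-1)\ge0.\qquad■$$

### 4.1 A necessary condition

For longer horizons nature gains by adding noise to $Q_0$.

**Proposition 4** *If $\kappa(A-\beta)+\delta A(1-\beta)>2(1-A)$, then $Q_0$ is not a worst case prior.*

**Proof.** Let payoffs be 0 or 1. Let one uniformly chosen action have mean $1-\varepsilon$ and all others mean $\varepsilon<1/2$. Let $Z_i$ be the total number of successes minus failures of action $i$ so far.

Under this prior it is optimal always to choose an action with maximal $Z_i$ (Feldman, 1962, Rodman, 1978). Here is a short derivation. Put $\rho=(1-\varepsilon)/\varepsilon$. By a change of measure, the discounted frequency of the best action is proportional to $E\sum_t\delta^t\rho^{Z_{a_t}}$, computed when all means equal $\varepsilon$. The actions are then independent Markov reward processes with finite expected discounted reward. For such processes it is optimal to choose one with the largest Gittins index (Gittins and Jones, 1974, Varaiya et al., 1985). By scaling, the index of state $z$ is a positive constant times $\rho^z$.

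The majority rule always chooses an action with maximal $Z_i$, so it is optimal. Let $\varphi=\varphi(1-\varepsilon)$ and $\psi=\varphi(\varepsilon)$. Its regret is
$$(1-2\varepsilon)\Big(1-\frac{1-\varphi}{1-\varphi\psi^{K-1}}\cdot\frac1K\sum_{j=0}^{K-1}\psi^j\Big).$$
By (6), $\varphi=\delta\varepsilon+O(\varepsilon^2)$ and $\psi=\delta-\delta(1-\delta^2)\varepsilon+O(\varepsilon^2)$. The regret is therefore
$$1-A+\varepsilon\big[\kappa(A-\beta)+\delta A(1-\beta)-2(1-A)\big]+O(\varepsilon^2),$$
which exceeds $1-A$ for small $\varepsilon$. Under $Q_0$ the majority rule has regret $1-A$. ■

For $K=2$ the condition is $\delta>\gamma_2$, so Propositions 3 and 4 recover Corollary 9 of Schlag (2003). If $K/T\to\lambda>0$, the condition holds eventually provided that $2\lambda-5+(6+2\lambda)e^{-\lambda}-e^{-2\lambda}<0$. This function vanishes at 0 and has derivative $2e^{-\lambda}(4\sinh^2(\lambda/2)-\lambda)$. So it is negative up to its only positive root $\lambda\approx1.573$, which corresponds to $T\approx0.636K$.

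### 4.2 Finite horizons and arbitrary payoffs

In this subsection there are $N$ rounds, numbered $1,\dots,N$, and no discounting. Nature fixes in advance a table of payoffs in $[0,1]$, one for each round and action. Regret is the total payoff of the best action in the table minus the expected total payoff of the rule.

**Proposition 5** *For every $N\le(K+1)/2$ the majority rule attains minimax regret, and the value is $N-N(N+1)/(2K)$. The same is true if nature is restricted to the stationary problems of Section 2, with regret measured against $N\max_ip_i$.*

**Proof.** Under $Q_0$ any rule chooses the best action in round $t$ with probability at most $t/K$. This gives the lower bound in both settings.

For the upper bound we may draw all payoffs and toss all coins in advance. So it is enough to compare the rule with an arbitrary action $*$ in a table of zeros and ones. Let $Z$ be the number of zeros of $*$.

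Fix the order of the other $K-1\ge N$ actions, and call the play of the majority rule on these actions alone the reference play. Let $x_t$ be its payoff in round $t$, and let $j_t\le t$ be the number of visits begun by round $t$. A visit reaches its $l$th round only if at least half of its first $l-1$ rounds were successes. Hence $t-j_t\le2\sum_{s<t}x_s$, and so
$$\sum_t\big[j_t+(K-j_t)x_t\big]\ge\frac{N(N+1)}2+\sum_s(K-2N+s)x_s\ge\frac{N(N+1)}2.\tag{7}$$

Now insert $*$ in one of the $K$ positions. For $K-j_t$ of them, round $t$ is played as in the reference play. For the other $j_t$, the visit to $*$ began in some round $b\le t$, and these rounds $b$ are distinct. So $K$ times the expected payoff is at least the left side of (7) minus $W$. Here $W$ is the number of pairs $b\le t\le N$ such that a visit to $*$ begun in round $b$ does not collect 1 in round $t$.

If $*$ pays 0 in round $t$, there are $t$ such pairs. If it pays 1, the visit must have ended before $t$. Take the earliest such $b$ together with the rounds of its visit, then the earliest such $b$ after these rounds, and so on. This covers all such $b$ by disjoint intervals, in each of which $*$ has more zeros than ones. So the number of such $b$ is at most twice the number of zeros before $t$.

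A zero in round $s$ thus accounts for at most $s+2(N-s)\le K$ pairs, and $W\le KZ$. The rule earns at least $N(N+1)/(2K)-Z$, while $*$ earns $N-Z$. ■

## 5 Attaining Minimax Regret with Limited Memory

We return to discounting. When $\delta\le\gamma_K$, a rule attains minimax regret if and only if it is tight. The majority rule keeps an unbounded count, so we look for tight rules with less memory.

### 5.1 Single round memory

**Proposition 6** *A tight rule with single round memory exists if and only if*
$$1+\delta+\dots+\delta^{K-1}\le\sqrt K.$$
*In this case the tour rule that moves on after each failure is tight.*

For $K=2$ this is the cutoff $\sqrt2-1$ of Schlag (2003), and the rule is that of Robbins (1952).

**Proof.** Write $S=S(K)$, so the condition is $AS\le1$. The stated rule has $r=p(1-\delta)/(1-\delta p)$ and $\varphi=\delta(1-p)/(1-\delta p)$. Thus $\delta-\varphi=\delta r$, and (2) holds as $\theta\le1$. Moreover
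$$A-G(1-\varepsilon)=\frac{\varepsilon AS}{1+\varepsilon(S-1)}\le\varepsilon AS.$$
By Lemma 2 the rule is tight if $AS\le1$.

Conversely, take a behavioral rule with single round memory and with properties (a) and (b) of Lemma 1. Let $t_i'$ be the second round of its blank play in which $i$ is chosen, and put $\rho_i=E\delta^{t_i'-t_i}$. The blank play is a Markov chain. By (a), the finite $t_i'$ are distinct and at least $K$. Hence
$$\sum_i\rho_iE\delta^{t_i}=\sum_iE\delta^{t_i'}\le\delta^KS.$$
By (b) the rule stays after every success. So its payoff in $D_i(1-\varepsilon)$ is
$$E\delta^{t_i}\,\frac{(1-\varepsilon)(1-\delta)}{1-\delta(1-\varepsilon)-\varepsilon\rho_i}=E\delta^{t_i}\,\big(1-\varepsilon-\varepsilon T(\delta-\rho_i)\big)+O(\varepsilon^2),$$
with an error term that is uniform over such rules. As $T(\delta-\delta^K)=S-1$, the average over $i$ is at most $A-\varepsilon AS+O(\varepsilon^2)$. The same bound holds after averaging over the lottery, so tightness requires $AS\le1$. ■

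### 5.2 Action memory of two or more rounds

From now on let $m=K/T$.

**Proposition 7** *Let $n\ge2$ and $m\ge20$. If*
$$\frac{\ln T}{\ln m}\le\Big(\frac m{10}\Big)^{n-1},$$
*then a rule with $n$ round action memory attains minimax regret.*

For example, two rounds suffice whenever $T\le400$ and $K\ge20T$.

**Proof.** Put
$$L=1+\Big\lceil\frac{\ln T}{\ln(m-1)}\Big\rceil,\qquad h=\min\{n-1,L-1\},\qquad c=\frac2{m-1}.$$
Then $2\le L\le2\sqrt T$, so $2L<K$. Also $L\le2+1.02\ln T/\ln m\le2.02\,(m/10)^{n-1}$. Since $cm/10\le4/19$, we obtain
$$c^{n-1}L\le\tfrac12\le1-4c.\tag{8}$$

*The rule.* We define a tour rule. Label the actions modulo $K$ in the order drawn. A visit to $i$ uses a counter $z$ that starts at 1. Call a choice of $i$ during this visit a *trial*. The visit starts with a trial.

- A failure lowers $z$ by 1, and a success replaces $z$ by $\min\{z+1,L\}$. The visit ends when $z=0$.
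- If the first $h$ trials all succeed, $z$ is raised to $L$ at that point.
- If the visit continues and either $z=L$ or no trial has failed yet, the next trial follows immediately.
- Otherwise the rule first spends one round on action $i+1+z$ and ignores its payoff. Call this round a *marker*.

*Memory.* The difference between the last two actions is one of $0,1,\pm2,\dots,\pm L$, and these are distinct modulo $K$.

If it is $1+z$ with $z\ge1$, the last round was a marker and the rule returns to the previous action. If it is $-(1+z)$, the last round was a trial made with counter $z$, after an earlier failure. If it is 1, or only one round has been played, the last round was the first trial of a visit. In these two cases the latest outcome determines the next choice.

If the difference is 0, the rule stays after a success. After a failure it needs to know the counter. This was $L$, unless the failure was the first one and occurred at trial $k\le h$, in which case it was $k$. The exception occurs exactly when the last $k$ actions are equal and are preceded by a step of $+1$ or by the start of play. As $k\le n-1$, this is visible. So the rule has $n$ round action memory.

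*Condition (2).* Let $U$ and $V$ be the expected discounted numbers of trials and markers in a visit. Then
$$r=(1-\delta)pU,\qquad1-\varphi=(1-\delta)(U+V).$$
Every marker directly follows a trial other than the first, so $V\le U-1$. Hence $\delta-\varphi\le2(1-\delta)(U-1)$. As $\theta\le1/(m-1)$, it suffices to show $pU\ge c(U-1)$.

This is clear for $p\ge c$. For $p<c$, each trial lowers the counter by at least $1-2p$ in expectation, apart from the raise. The raise adds nothing if $h<n-1$. Otherwise it adds at most $L$ and has probability $p^{n-1}$. By optional stopping the expected number of trials, and hence $U$, is at most $(1+p^{n-1}L)/(1-2p)$. With (8),
$$c(U-1)\le p\,\frac{2c+c^{n-1}L}{1-2c}\le p\le pU.$$

*The best action.* Let $w=1-\varepsilon$. As $A\le1/m$, we may assume $\varepsilon<1/m$.

Say that a *spell* starts when the first failure occurs within the first $h$ trials, or when a failure occurs at counter $L$. During a spell the counter follows a simple random walk until it reaches 0 or $L$, with one marker before each step. A spell that starts at $z$ ends at 0 with probability at most $(\varepsilon/w)^z$. Its expected number of steps is at most $(L-z)/(1-2\varepsilon)$.

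A spell of the first kind starts at $z\in\{0,\dots,h-1\}$ with probability $w^z\varepsilon$. Spells of the second kind start at $L-1$, and their expected discounted number is at most $\varepsilon T$. Therefore
$$\varphi\le\frac\varepsilon{1-\varepsilon}+\varepsilon T(m-1)^{1-L}\le2.1\,\varepsilon,\qquad(1-\delta)V\le\frac{\varepsilon(L^2/T+1)}{1-2\varepsilon}\le5.6\,\varepsilon.$$
It follows that $1-r=\varphi+(1-\delta)(\varepsilon U+V)\le9\varepsilon$. By Lemma 2 the payoff is at least $Ar\ge A-9A\varepsilon\ge A-\varepsilon$. ■

### 5.3 The memory that is necessary

Up to a constant factor in $m$, Proposition 7 cannot be improved. This is so even if all payoffs of the last $n$ rounds are remembered.

**Proposition 8** *Let $n\ge2$ and $m\ge3$. If a rule with $n$ round memory attains minimax regret, then*
$$\frac{\ln T}{\ln m}\le(7200\,m)^{n-1}.$$

**Proof.** The claim is immediate if $n>T/4$. So assume $n\le T/4$, which gives $T\ge8$ and $1/4\le\delta^T\le1/e$. By Proposition 3 the rule is tight. Put
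$$v=\frac A2,\qquad\varepsilon=\frac1{100\,nm},\qquad H=\lfloor T/2\rfloor.$$

Let $f$ be a behavioral rule from the lottery that satisfies (a) and (b). Let $\sigma_i$ be the memory content consisting of $n$ rounds in which $i$ was chosen and paid 1. By (b), $f$ chooses $i$ at $\sigma_i$. It also does so in $D_i(p)$ when the first $n-1$ choices of $i$ have paid 1. One round later the memory contents in these two situations coincide. So *after $n-1$ initial successes, $f$ continues as if started from $\sigma_i$.*

For play started from $\sigma_i$, define two quantities:

- $M(f,i)$ is the expected number of choices of $i$ in the first $H$ rounds in $D_i(v)$;
- $y(f,i)=(1-\delta)E\sum_t\delta^t1\{a_t\ne i\}$ in $D_i(1-\varepsilon)$.

Draw $f$ from the lottery, and then draw $i$ with probability $\Pr_f(t_i\le T)/(\lfloor T\rfloor+1)$. By (a) these probabilities sum to one. Write $\bar E$ for the expectation over $(f,i)$.

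*Step 1: $\bar EM\le32v^{1-n}$.* For $j\ne i$, let $D_{ij}$ be obtained from $D_i(v)$ by letting $j$ always pay 1. Tightness requires a payoff of at least $A$ in each of these $K(K-1)$ problems.

Consider play in $D_i(v)$. Let $s_j$ be the first round in which $j$ is chosen, and let $u_t$ be the number of actions $j\ne i$ not chosen before round $t$. Play in $D_{ij}$ agrees with this play until round $s_j$. So the payoffs in the problems $D_{ij}$, summed over $j$, are at most
$$E\Big[\sum_{j\ne i}\delta^{s_j}+(1-\delta)v\sum_{t:\,a_t=i}\delta^tu_t\Big].$$
The quantity $\delta^tS(u_t)$ falls by $\delta^t$ when a new action $j\ne i$ is chosen. Otherwise it falls by $(1-\delta)\delta^tS(u_t)$. Telescoping bounds the last display by
$$S(K-1)-(1-\delta)E\sum_{t:\,a_t=i}\delta^t\big(S(u_t)-vu_t\big).$$

Sum over $i$ and separate the first choice of $i$. By (a) it has $u_{t_i}=K-1-t_i$, and
$$KS(K-1)-(1-\delta)\sum_{t=0}^{K-1}\delta^tS(K-1-t)=K(K-1)A.$$
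Tightness therefore implies
$$\sum_iE\sum_{t>t_i:\,a_t=i}\delta^t\big(S(u_t)-vu_t\big)\le v\sum_{t=0}^{K-1}\delta^t(K-1-t)\le\frac{(KA)^2}2\le\frac{T^2}2.$$
As $S(u)\ge Au$, each term on the left is at least $\delta^tS(u_t)/2\ge0$. For $t_i<t\le2T$ we have $u_t\ge K-t\ge T$, so $S(u_t)\ge T/2$ and the term is at least $T/64$.

Thus the expected number of repeated choices of $i$ up to round $2T$, summed over $i$, is at most $32T$. Given $f$ and $i$, this number is at least $\Pr_f(t_i\le T)\,v^{n-1}M(f,i)$, because $n\ge2$ and $T+n+H\le2T$. This proves Step 1.

*Step 2: $\bar Ey\le8m\varepsilon$.* The payoff of $f$ in $D_i(1-\varepsilon)$ is at most
$$E\delta^{t_i}\,\big[1-((1-\varepsilon)\delta)^{n-1}y(f,i)\big].$$
Its expectation over the lottery, summed over $i$, must be at least $K(A-\varepsilon)$. We have $\sum_iE\delta^{t_i}=KA$ and $E\delta^{t_i}\ge\frac14\Pr_f(t_i\le T)$. Also $((1-\varepsilon)\delta)^{n-1}\ge1-n\varepsilon-n/T\ge1/2$. Hence $T\bar Ey/8\le K\varepsilon$, as claimed.

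*Step 3: comparing the two bounds.* By Markov's inequality some pair $(f,i)$ satisfies both $M\le100v^{1-n}$ and $y\le25m\varepsilon$. Fix this pair, start play from $\sigma_i$, and put $k=200v^{1-n}$. We claim that
$$H\le32k\varepsilon^{-k}.\tag{9}$$
We may assume $k\le H/2$, since otherwise (9) is clear.

In $D_i(v)$, with probability at least $1/2$, action $i$ is chosen at most $k$ times in the first $H$ rounds. Each outcome of $i$ is at least $\varepsilon$ times as likely in $D_i(1-\varepsilon)$ as in $D_i(v)$. So this event has probability $q\ge\varepsilon^k/2$ in $D_i(1-\varepsilon)$.

Consider now play in $D_i(1-\varepsilon)$. Call round $t$ a *departure* if the memory content at its start is $\sigma_i$ and $i$ is chosen at most $k$ times in $[t,t+H)$. The memory content differs from $\sigma_i$ only in the $n$ rounds after a failure of $i$ or a choice of another action. The discounted frequency of such rounds is at most $n(y+\varepsilon)\le1/2$. So the discounted frequency of departures is at least $q/2$.

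The interval $[t,t+H)$ of a departure contains at least $H/2$ rounds $s$ with $a_s\ne i$, and each has $\delta^s\ge\delta^t/4$. A given round lies in the intervals of at most $k$ departures. Indeed, $i$ is chosen at each of these departures, and all of them lie in the interval of the earliest. Therefore
$$ky\ge\frac q2\cdot\frac H2\cdot\frac14,$$
and (9) follows from $y\le1$.

By (9), $T\le4H\le128k\varepsilon^{-k}\le\varepsilon^{-2k}$. Moreover $v\ge(1-e^{-3})/(2m)\ge1/(3m)$ and $\ln(1/\varepsilon)\le6(n-1)\ln m$. Hence
$$\frac{\ln T}{\ln m}\le2400\,(n-1)(3m)^{n-1}\le(7200\,m)^{n-1}.\qquad■$$

Together the last two propositions give the value of each round of memory. We have not tried to optimize the constants.

**Corollary 9** *(i) Fix $n\ge2$ and let*
$$T_n=K\Big(\frac{\ln\ln K}{\ln K}\Big)^{1/(n-1)}.$$
*For all large $K$, minimax regret is attained with $n$ round action memory if $T\le T_n/20$. It is not attained by any rule with $n$ round memory if $10^4\,T_n\le T\le K/3$.*

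*(ii) Fix $m\ge20$ and let $T=K/m$. As $K\to\infty$, the smallest number $n^*$ of rounds of memory with which minimax regret can be attained satisfies*
$$\frac{\ln\ln K}{\ln(7200\,m)}-O(1)\le n^*\le\frac{\ln\ln K}{\ln(m/10)}+O(1).$$

**Proof.** The function $g(m)=m^{n-1}\ln m$ is increasing. For fixed $a>0$,
$$g\Big(\frac K{aT_n}\Big)=(1+o(1))\,\frac{a^{1-n}}{n-1}\ln K.$$
If $T\le T_n/20$, then for large $K$ we have $m\ge20$ and $g(m)\ge10^{n-1}\ln K$, because $2^{n-1}>n-1$. So Proposition 7 applies.

If $10^4\,T_n\le T\le K/3$, then $\ln T=(1+o(1))\ln K$. Hence $7200^{n-1}g(m)<\ln T$ for large $K$, and Proposition 8 applies.

Part (ii) follows by taking logarithms in Propositions 7 and 8. ■
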